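# Periodic Damping and the Levenberg-Marquardt Algorithm at Nonzero Residual: Multistep Quadratic Convergence, Curvature Conditions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how fast the Levenberg-Marquardt algorithm can converge, through the choice of its scalar damping alone, near a nondegenerate least squares minimum with nonzero residual and injective Jacobian. We construct finite cycles of positive dampings, tuned to the problem, that square the error from every nearby starting point. If all $n$ principal curvatures of the model are negative, $2^n-1$ steps suffice. If only the sum of the two extreme curvatures is negative, a cycle still exists under a generic irreducibility condition, and all its steps can be made descent steps. Subject to that condition, this covers every such minimum at which the Gauss-Newton method is linearly unstable. The curvature threshold is sharp: when the sum is positive, there are open sets of problems and starting points on which every damping rule is at best linear. Finally, when a cycle exists and a good initial curvature estimate is given, dampings computed from past Jacobians yield superlinear convergence per cycle.

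## 1 Introduction

The algorithm of Levenberg [12] and Marquardt [13] adds a multiple $\lambda I$ of the identity to the Gauss-Newton matrix. When the data are fitted exactly, a suitably vanishing $\lambda$ gives quadratic convergence. When a residual $r$ remains, the curvature of the model matters. The Gauss-Newton convergence factor is then $\|r\|\max_i|\sigma_i|$, where $\sigma_1\le\dots\le\sigma_n$ are the principal curvatures ([14]).

Guyon and Le Riche [11, Proposition 11] relate the damping to these curvatures. They give a lower bound on $\lambda$ that ensures local descent, and this bound is positive when $\|r\|\sigma_1<-1$. In that regime, they describe $\lambda_k$ as settling near the limit of descent. Our question is how much can be gained by choosing $\lambda_k$ differently.

The local analyses of the nonzero residual case known to us give linear rates, unless the second order term of the Hessian vanishes or is matched by the damping. See [3], [4] and [8], and for variants of the method [9], [10] and [17]. Faster convergence has been obtained by changing the step itself, through conjugate gradient acceleration [15] or a matrix correction [7].

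One special case is elementary. If the Gauss-Newton matrix commutes with the second order term, each negatively curved mode is removed by one value of $\lambda$, as in Richardson's iteration [16]. The classical theory of cyclic parameters for alternating direction methods also rests on commutativity [5]. In parameter estimation the two matrices have no reason to commute, and a step that removes one mode brings the others back.

We show that commutativity is not needed. Section 3 constructs finite cycles of dampings whose linearization is the zero matrix. Their repetition reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations from every nearby point. Such cycles always exist if $\sigma_n<0$ (Proposition 5). They also exist if $\sigma_1+\sigma_n<0$ and the two matrices have no proper nonzero common invariant subspace (Proposition 7). In the latter case even positively curved modes are removed, which is impossible for commuting matrices.

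Section 4 gives the lower bounds, Section 5 an adaptive rule, and Section 6 an example. The results describe what scalar damping can achieve. The cycles may be long, and they are not proposed as competitors to structured quasi-Newton methods.

## 2 The Iteration near a Parameter Estimate

### 2.1 Terminology and assumptions

Let $f:\mathbb R^n\to\mathbb R^m$ be a model of class $C^3$, let $z$ be the data, and put $J(x)=\frac12\|f(x)-z\|^2$. The iteration, with dampings $\lambda_k\ge0$, is

$$x_{k+1}=x_k-\big(\nabla f(x_k)^T\nabla f(x_k)+\lambda_kI\big)^{-1}\nabla f(x_k)^T(f(x_k)-z).\tag{1}$$

Let $x^*$ be a stationary point of $J$ with residual $r=f(x^*)-z\neq0$. We write $e_k=x_k-x^*$ and

$$B=\nabla f(x^*)^T\nabla f(x^*),\qquad C=-\sum_{i=1}^m r_i\nabla^2f_i(x^*),\qquad H=\nabla^2J(x^*)=B-C.$$

**Throughout the paper, $B$ and $H$ are positive definite.** A *pair* means two symmetric matrices $(B,C)$ with this property. Every pair occurs, with any residual norm $R>0$: take $z=0$, $x^*=0$ and $f(x)=(B^{1/2}x,\ R-x^TCx/(2R))$.

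With the sign convention of [11], the principal curvatures $\sigma_1\le\dots\le\sigma_n$ are defined by

$$Ch_i=\|r\|\sigma_i\,Bh_i,\qquad h_i\ne0.$$

Positive definiteness of $H$ means that $\|r\|\sigma_n<1$.

**Definition 1**
The pair $(B,C)$ is *coupled* if the only subspaces invariant under both $B$ and $C$ are $\{0\}$ and $\mathbb R^n$.

Equivalently, no rotation of the parameters splits both matrices into the same diagonal blocks. Almost every pair is coupled (Appendix A).

### 2.2 The linearized step

We use the scalar product $\langle u,v\rangle=u^THv$ and its norm $\|\cdot\|_H$. Adjoints $T^*$ refer to this scalar product. Define

$$M(\lambda)=I-(B+\lambda I)^{-1}H=(B+\lambda I)^{-1}(C+\lambda I),\qquad q_\lambda(u)=\langle u,M(\lambda)u\rangle.$$

With $M(\infty)=I$, the matrix $M(\lambda)$ is jointly continuous in $\lambda\in[0,\infty]$ and in the pair. In particular, it is bounded in $\lambda$.

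**Proposition 1 (Linearized step)**
*Uniformly in $\lambda_k\ge0$, as $e_k\to0$,*

$$e_{k+1}=M(\lambda_k)e_k+O\!\left(\frac{\|e_k\|^2}{1+\lambda_k}\right).\tag{2}$$

*Each $M(\lambda)$ is self-adjoint. For $u\ne0$, $q_\lambda(u)$ is strictly increasing in $\lambda$. The eigenvalues $\mu_1(\lambda)\le\dots\le\mu_n(\lambda)$ of $M(\lambda)$ increase continuously and strictly from $\mu_i(0)=\|r\|\sigma_i$ to $1$.*

*proof :* The gradient of $J$ at $x_k$ is $He_k+O(\|e_k\|^2)$. The inverse matrix in (1) has norm $O(1/(1+\lambda_k))$ and differs from $(B+\lambda_kI)^{-1}$ by $O(\|e_k\|/(1+\lambda_k)^2)$. This gives (2). Next,

$$\langle u,M(\lambda)v\rangle=u^THv-(Hu)^T(B+\lambda I)^{-1}(Hv)$$

is symmetric in $u$ and $v$, and strictly increasing in $\lambda$ when $u=v\ne0$. The statement on eigenvalues follows from the min-max principle and $M(0)=B^{-1}C$. □

### 2.3 Two critical dampings

Let $\lambda_d$ be the smallest $\lambda\ge0$ for which $B+C+2\lambda I$ is positive semidefinite.

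**Proposition 2 (Descent and best constant damping)**
*If $a>\lambda_d$, there is a neighbourhood of $x^*$ in which every step with $\lambda_k\ge a$ and $x_k\ne x^*$ reduces $J$.*

*If $\sigma_1+\sigma_n<0$, the function $\mu_1+\mu_n$ has a unique zero $\lambda_c$. This value minimizes the spectral radius of $M(\lambda)$, and $\lambda_c>\lambda_d$.*

*proof :* Put $d=x_{k+1}-x_k$. Taylor's formula and (1) give, for a point $\xi$ between the two iterates,

$$J(x_{k+1})-J(x_k)=-d^T\Big(\nabla f(x_k)^T\nabla f(x_k)+\lambda_kI-\tfrac12\nabla^2J(\xi)\Big)d.$$

The matrix in parentheses is at least $\frac12(B+C+2aI)-O(\|e_k\|)I$, which is positive definite near $x^*$. Also $d\neq0$, since $x^*$ is an isolated stationary point.

The spectral radius is $\max(-\mu_1,\mu_n)$, so the existence, uniqueness and optimality of $\lambda_c$ follow from Proposition 1. Clearly $\lambda_c>0$. If $\lambda_d>0$, the identity $M(\lambda)+I=(B+\lambda I)^{-1}(B+C+2\lambda I)$ gives $\mu_1(\lambda_d)=-1$. Since $\mu_n<1$, the sum $\mu_1+\mu_n$ is negative at $\lambda_d$. □

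The descent calculation is essentially that of [11]. The bound given there is $-\frac12\|B\|(1+\|r\|\sigma_1)$, and when positive it is an upper estimate of $\lambda_d$.

## 3 Quadratically Convergent Damping Cycles

### 3.1 Annihilating schedules

Fix a *floor* $a\ge0$. A *schedule* is a finite, possibly empty, list $w=(\lambda_0,\dots,\lambda_{N-1})$ of real numbers greater than $a$. Its matrix is

$$M_w=M(\lambda_{N-1})\cdots M(\lambda_0).$$

The reversed list $\bar w$ has matrix $M_w^*$.

**Definition 2**
A schedule $w$ is *annihilating* if $M_w=0$. A vector $u$ is an *overshoot direction* if $q_a(u)<0$.

Thus a linearized step with damping $a$ turns an overshoot direction through more than a right angle. These directions form an open set, invariant under multiplication by nonzero scalars.

By (2), a schedule of length $N$ gives $e_N=M_we_0+O(\|e_0\|^2)$. If an annihilating schedule is repeated periodically, there is therefore a constant $K$ such that, for every $x_0$ close enough to $x^*$,

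$$\|e_{(j+1)N}\|\le K\|e_{jN}\|^2,\qquad j=0,1,\dots\tag{3}$$

The errors within a cycle are $O(\|e_{jN}\|)$, so the whole sequence converges with R-order at least $2^{1/N}$.

We shall lower the rank of a product by placing new factors between two copies of it. This device is familiar in the study of matrix mortality (see [1]). Here, reversing the second copy reduces the choice of the middle factor to a scalar equation.

**Proposition 3 (Rank reduction)**
*Suppose that $\operatorname{Im}M_w$ contains an overshoot direction. Then there is $\lambda>a$ such that the matrix of the schedule $(w,\lambda,\bar w)$ has smaller rank than $M_w$.*

*proof :* Put $T=M_w$ and $U=\operatorname{Im}T$. The function

$$\varphi(\lambda)=\min\{q_\lambda(u):u\in U,\ \|u\|_H=1\}\tag{4}$$

is continuous and strictly increasing. It is negative at $a$ and tends to $1$. Let $\lambda>a$ be its zero, and let $u=Ty$ attain the minimum there.

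The form $q_\lambda$ is positive semidefinite on $U$ and vanishes at $u$. Hence $\langle u',M(\lambda)u\rangle=0$ for all $u'\in U$, that is,

$$T^*M(\lambda)Ty=0.$$

The kernel of $T^*M(\lambda)T$ thus contains both $\operatorname{Ker}T$ and the vector $y\notin\operatorname{Ker}T$. This is the matrix of $(w,\lambda,\bar w)$. □

**Proposition 4 (Existence criterion)**
*The following are equivalent.*

*i) An annihilating schedule exists.*

*ii) For every $u\neq0$, there is a schedule $v$ such that $M_vu$ is an overshoot direction.*

*If ii) holds with schedules of length at most $\ell$, then i) holds with length at most $(2\ell+1)(2^n-1)$. Moreover, if i) holds, there is $N_0$ such that every pair close enough to $(B,C)$ has an annihilating schedule of length at most $N_0$, with the same floor.*

*proof :* Assume i) and let $u\ne0$. Apply the factors of an annihilating schedule to $u$ in turn, and let $u'$ be the last nonzero vector in the resulting sequence, which starts with $u$. Then $M(\lambda)u'=0$ for some $\lambda>a$. Hence $q_a(u')<q_\lambda(u')=0$, which proves ii).

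Assume ii), and let $w$ be a schedule with $M_w\ne0$. Apply ii) to a nonzero vector of $\operatorname{Im}M_w$, and then Proposition 3 to the concatenation $(w,v)$. This gives a schedule

$$(w,v,\lambda,\bar v,\bar w)$$

whose matrix has smaller rank than $M_w$. Starting from the empty schedule, at most $n$ such operations reach rank zero. Each changes a length $N$ into at most $2N+2\ell+1$, which gives the stated bound.

Finally, by compactness, finitely many schedules $v_1,\dots,v_p$ satisfy $\min_i q_a(M_{v_i}u)<0$ on the whole Euclidean unit sphere. This function is jointly continuous in $u$ and the pair, so it stays negative for nearby pairs. They all satisfy ii) with the same $\ell$. □

### 3.2 Negative curvatures

**Proposition 5 (A cycle of at most $2^n-1$ steps)**
*If $\sigma_n<0$, there is an annihilating schedule of positive dampings with at most $2^n-1$ entries and at most $n$ distinct values. Its repetition gives the local convergence (3).*

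*proof :* Take $a=0$. The self-adjoint matrix $M(0)$ has only negative eigenvalues, so every nonzero vector is an overshoot direction. Proposition 4 applies with $\ell=0$, and each of its at most $n$ operations introduces one value. □

#### 3.2.1 The schedule

The construction is explicit. Start with $w_0$ empty. As long as $M_{w_{j-1}}\ne0$, put

$$w_j=(w_{j-1},\alpha_j,w_{j-1}),\tag{5}$$

where $\alpha_j$ is the zero of (4) for $U=\operatorname{Im}M_{w_{j-1}}$. For three parameters the pattern is

$$\alpha_1,\alpha_2,\alpha_1,\alpha_3,\alpha_1,\alpha_2,\alpha_1.$$

The same recursive pattern, with other values and for another purpose, occurs in the silver stepsizes of Altschuler and Parrilo [2].

#### 3.2.2 Other comments

The bound on the length depends neither on the conditioning nor on the size of the residual. Individual steps of (5) may increase $J$.

In matrix terms, Proposition 5 says that for any positive definite $P$ and $Q$, commuting or not, there are at most $2^n-1$ positive numbers $t_k$ with

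$$\prod_k(I+t_kP)^{-1}(I-t_kQ)=0.$$

Take $B=P$, $C=-Q$ and $t_k=1/\lambda_k$. Forward-backward splitting for two strictly convex quadratics can therefore always be made to terminate.

If $C$ has simple eigenvalues, each factor has rank at least $n-1$, so at least $n$ steps are necessary. For a coupled pair with $n=2$, three steps are necessary. Indeed, no single factor is zero, so $M(\alpha)M(\beta)=0$ requires both factors to have rank one, and $\alpha\ne\beta$ by self-adjointness. Then $(B+\beta I)^{-1}$ preserves the line $\operatorname{Im}(C+\beta I)=\operatorname{Ker}(C+\alpha I)$, contrary to coupling. We do not know the best bound for $n\ge3$.

### 3.3 General curvatures

When some curvatures are positive, an error may first have to be turned into an overshoot direction. Coupling allows this to be done by a power iteration.

**Proposition 6 (Dominant overshoot mode)**
*Let $(B,C)$ be coupled. Suppose that, for some $b>a$, the matrix $M(b)$ has an eigenvalue $\mu\ne0$ strictly larger in modulus than all eigenvalues different from it. If all eigenvectors for $\mu$ are overshoot directions, an annihilating schedule exists.*

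*proof :* Let $u\ne0$, and let $V$ be the span of the vectors $M_wu$ over all schedules $w$. It is invariant under

$$\lambda(I-M(\lambda))=\lambda(B+\lambda I)^{-1}H,\qquad\lambda>a.$$

Letting $\lambda\to\infty$ shows that $HV\subset V$, hence $HV=V$. It follows that $V$ is invariant under $(B+\lambda I)^{-1}$, hence under $B$, and hence under $C=B-H$. By coupling, $V=\mathbb R^n$.

Let $P$ be the spectral projector of $M(b)$ for $\mu$. Since $V=\mathbb R^n$, some schedule $w$ has $PM_wu\neq0$. As $M(b)$ is diagonalizable,

$$\lim_{k\to\infty}\mu^{-k}M(b)^kM_wu=PM_wu.$$

The limit is an overshoot direction, and so is $M(b)^kM_wu$ for large $k$. Condition ii) of Proposition 4 holds. □

The main result follows.

**Proposition 7 (Multistep quadratic convergence with descent)**
*Let $(B,C)$ be coupled and suppose that*

$$\sigma_1+\sigma_n<0.\tag{6}$$

*For every floor $a\in[0,\lambda_c)$, there is an annihilating schedule. In particular, there is a periodic sequence of positive dampings such that, from every $x_0$ close enough to $x^*$, the iterates satisfy (3) and every step from a point other than $x^*$ reduces $J$.*

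*proof :* Choose $b\in(a,\lambda_c)$. Then $\mu_1(b)+\mu_n(b)<0$, so $\mu_1(b)<0$. Every eigenvalue different from $\mu_1(b)$ lies strictly between $\mu_1(b)$ and $-\mu_1(b)$. An eigenvector $u$ for $\mu_1(b)$ satisfies $q_a(u)<q_b(u)<0$. Proposition 6 therefore applies.

For the last statement, choose $a\in(\lambda_d,\lambda_c)$ and use Proposition 2. □

Since $\|r\|\sigma_n<1$, condition (6) holds whenever $\|r\|\sigma_1\le-1$. It thus includes the whole regime in which the bound of [11] is positive, which is the regime in which Gauss-Newton is linearly unstable. The condition also occurs for arbitrarily small residuals, since it depends only on the direction of $r$, and replacing $r$ by $-r$ changes the sign of $\sigma_1+\sigma_n$.

For some problems, one negative curvature is enough, however weak it is.

**Proposition 8 (A weak negative curvature can suffice)**
*Let $\theta_1\le\dots\le\theta_n<1$, with $\theta_1<0<\theta_n$. There is an open set of pairs having annihilating schedules of positive dampings, and it contains a pair with $\|r\|\sigma_i=\theta_i$ for all $i$.*

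*proof :* Take $a=0$, $B=\operatorname{diag}(\gamma^2,\gamma,\dots,\gamma)$ and $C=B\operatorname{diag}(\theta_i)$. The eigenvalues of $M(1)$ are $1-(1-\theta_i)B_{ii}/(1+B_{ii})$. For small $\gamma>0$ they are positive, and the first is simple and largest. Its eigenvector is an overshoot direction because $\theta_1<0$.

These properties persist for nearby pairs. By Appendix A, one such pair is coupled and has the same $\theta_i$. Apply Proposition 6, and then the last part of Proposition 4. □

## 4 Lower Bounds

### 4.1 Annihilation or a linear rate

For the linearized iteration with nonzero curvatures, the best worst-case behaviour is either termination or a linear rate.

**Proposition 9 (Dichotomy)**
*Suppose that $M(a)$ is invertible, which for $a=0$ means that no curvature vanishes. If there is no annihilating schedule, there are $\rho>0$ and $u\ne0$ such that*

$$\|M(\lambda_{k-1})\cdots M(\lambda_0)u\|_H\ge\rho^k\|u\|_H$$

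*for all $k$ and all dampings $\lambda_j\ge a$.*

*proof :* By Proposition 4, there is $u\ne0$ such that all the vectors $M_wu$ lie in the closed cone $\mathcal Q=\{v:q_a(v)\ge0\}$. By continuity, this remains true if dampings equal to $a$ are allowed.

Let $v\in\mathcal Q$ with $\|v\|_H=1$. For $a<\lambda\le\infty$ we have $q_\lambda(v)>0$, so $M(\lambda)v\ne0$. For $\lambda=a$, the same follows from invertibility. By compactness, $\|M(\lambda)v\|_H$ has a positive minimum $\rho$ over these $v$ and $\lambda\in[a,\infty]$. Apply this bound at each step. □

### 4.2 Sharpness of the thresholds

If $\sigma_1>0$, Proposition 1 already gives

$$\|e_{k+1}\|_H\ge\big(\|r\|\sigma_1-O(\|e_k\|)\big)\|e_k\|_H$$

for all dampings. The next result reaches the threshold (6). It concerns the nonlinear iteration, and the dampings may be chosen with full knowledge of the model, the solution and the starting point.

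**Proposition 10 (Lower bound for every damping rule)**
*Let $\Theta=\operatorname{diag}(\theta_i)$ with $\theta_1\le\dots\le\theta_n<1$, and let $a\ge0$ satisfy $\theta_1+\theta_n+2a>0$. Put $\mu=(\theta_n+a)/(1+a)$, and let $0<\varepsilon<\mu$. There are a neighbourhood $\mathcal N$ of the pair $(I,\Theta)$ and a nonempty open cone $\mathcal K$ with the following property.*

*For every problem with $(B,C)\in\mathcal N$, every sufficiently small $e_0\in\mathcal K$, and all dampings $\lambda_k\ge a$,*

$$\|e_k\|\ge\tfrac12(\mu-\varepsilon)^k\|e_0\|,\qquad k\ge0.$$

*proof :* Put $D=(\Theta+aI)/(1+a)$. Its largest eigenvalue is $\mu\in(0,1)$. Its eigenvalues different from $\mu$ have modulus at most some $\mu'\in[0,\mu)$. Choose

$$0<\eta\le\min\{(\mu-\mu')/4,\ \varepsilon/2,\ 1-\mu\}.$$

Write $\omega=(1+a)/(1+\lambda_k)\in(0,1]$. For the pair $(I,\Theta)$ we have $M(\lambda_k)=(1-\omega)I+\omega D$. Moreover,

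$$(1+\lambda)(B+\lambda I)^{-1}-I=(I-B)(B+\lambda I)^{-1}$$

tends to zero uniformly in $\lambda\ge0$ as $B\to I$. Using (2), we can therefore choose $\mathcal N$, and then for each problem a ball about $x^*$, so that in this ball

$$e_{k+1}=\big((1-\omega)I+\omega D\big)e_k+\omega\xi_k,\qquad\|\xi_k\|\le\eta\|e_k\|.$$

Since $\mu+\eta\le1$, the iterates stay in the ball.

Split $e=e'+e''$ orthogonally for the Euclidean scalar product, with $e'\in\operatorname{Ker}(D-\mu I)$. Let $\mathcal K=\{e:\|e''\|<\|e'\|\}$. If $\|e_k''\|\le\|e_k'\|$, then $\|e_k\|\le2\|e_k'\|$, and

$$\|e'_{k+1}\|\ge\big(1-\omega+\omega(\mu-2\eta)\big)\|e_k'\|,\qquad
\|e''_{k+1}\|\le\big(1-\omega+\omega(\mu'+2\eta)\big)\|e_k'\|.$$

Thus $\|e''_{k+1}\|\le\|e'_{k+1}\|$ and $\|e'_{k+1}\|\ge(\mu-\varepsilon)\|e'_k\|$. Induction completes the proof. □

The neighbourhood $\mathcal N$ contains coupled pairs. Unless all $\theta_i$ are equal, some of them have exactly $\|r\|\sigma_i=\theta_i$ (Appendix A). There are two consequences.

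- **The curvature threshold is sharp.** Take $a=0$. Every admissible list of curvatures with $\sigma_1+\sigma_n>0$ occurs in a problem where, on a cone of starting points, no rule improves the Gauss-Newton factor $\|r\|\sigma_n$ by more than $\varepsilon$. This persists under perturbation of the problem.
- **The floor threshold is sharp.** Take $\theta_1+\theta_n<0$. For $(I,\Theta)$ we have $\lambda_c=-(\theta_1+\theta_n)/2$, and $\lambda_c$ is continuous in the pair. The range $a<\lambda_c$ in Proposition 7 therefore cannot be enlarged by any fixed margin.

### 4.3 Dependence on the problem

Coupling cannot be dropped from Proposition 7. For the pair $(I,\Theta)$ with $\theta_1+\theta_n<0<\theta_n$, the last basis vector is an eigenvector of every $M(\lambda)$, $0\le\lambda\le\infty$, with eigenvalue at least $\theta_n$. No product is zero.

Nor can the cycle length in Proposition 7 be bounded in terms of $n$, $\|r\|$ and the curvatures. Take coupled pairs with the same $\theta_i$ tending to this pair. If they had annihilating schedules of bounded length, a subsequence would converge in some $[0,\infty]^N$ and give a zero product for $(I,\Theta)$.

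The schedule must also depend on the data. For $0<t\le1$, the data $z_t=f(x^*)-tr$ have the same nondegenerate minimum $x^*$, with pair $(B,tC)$. Denote the corresponding matrices by $M^{t}(\lambda)$.

**Proposition 11 (Tuning is necessary)**
*Suppose that no curvature vanishes, and fix any infinite sequence $\lambda_k\ge0$. For almost every $t\in(0,1]$,*

$$\limsup_{k\to\infty}\|M^{t}(\lambda_{k-1})\cdots M^{t}(\lambda_0)\|^{1/k}>0.$$

*proof :* Let $b_i>0$ and $c_i\ne0$ be the eigenvalues of $B$ and $C$. Then

$$-\log|\det M^{t}(\lambda)|\le\psi(\lambda,t):=\sum_{i=1}^n\log^+\frac{\lambda+b_i}{|\lambda+tc_i|}.$$

The integral $\int_0^1\psi(\lambda,t)\,dt$ is bounded uniformly in $\lambda\ge0$. Indeed, the integrand is uniformly bounded for $\lambda\ge2\max|c_i|$, and for smaller $\lambda$ one uses the local integrability of the logarithm.

By Fatou's lemma, $\liminf_k k^{-1}\sum_{j<k}\psi(\lambda_j,t)$ is finite for almost every $t$. The claim follows from $\|W\|\ge|\det W|^{1/n}$. □

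## 5 Choosing the Damping from the Iterates

A theme of [11] is that the iterates carry curvature information at no extra cost in model evaluations. Given a good initial estimate, this information is enough to tune the cycles.

Fix a floor $a$ for which $(B,C)$ has an annihilating schedule. Under the hypotheses of Proposition 5 or 7, $a=0$ will do. Start from $x_0$ and a symmetric estimate $C_0$ of $C$, and repeat the following cycle.

1. At the current index $k$, put $B_k=\nabla f(x_k)^T\nabla f(x_k)$. Choose a shortest annihilating schedule for $(B_k,C_k)$.
2. Take the steps (1) with this schedule, stopping if a step is zero. After each step $d_j=x_{j+1}-x_j$, put

$$p_j=\frac{d_j}{\|d_j\|},\qquad \Pi_j=I-p_jp_j^T,\qquad
y_j=-\frac{(\nabla f(x_{j+1})-\nabla f(x_j))^T(f(x_{j+1})-z)}{\|d_j\|},$$

$$C_{j+1}=\Pi_jC_j\Pi_j+y_jp_j^T+p_jy_j^T-(p_j^Ty_j)\,p_jp_j^T.\tag{7}$$

Formula (7) is Powell's symmetric Broyden update with the structured secant vector of [7]. The matrix $C_j$ is used only to select scalar dampings, and $f$ and $\nabla f$ are evaluated only at the iterates.

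In step 1, any choice of uniformly bounded length is acceptable. When $\sigma_n<0$ and $a=0$, one may use (5). We make no claim about the arithmetic cost of step 1 in general.

**Proposition 12 (Superlinear convergence per cycle)**
*Suppose that $(B,C)$ has an annihilating schedule with floor $a$, and that $\|e_0\|$ and $\|C_0-C\|$ are small enough. Then the method is well defined and its cycles have bounded length. Either it stops at $x^*$, or it converges to $x^*$ and the starting indices $k_i$ of its cycles satisfy*

$$\|e_{k_{i+1}}\|/\|e_{k_i}\|\longrightarrow0.$$

*If $a>\lambda_d$, every nonzero step reduces $J$.*

*proof :* Put $E_j=C_j-C$, and let $N_0$ be as in Proposition 4. Constants $K$ below depend only on the problem and on $N_0$.

Consider a cycle starting at $k$, with $e_k$ and $E_k$ small. Its length $N$ is at most $N_0$, and (2) gives $\|e_j\|\le K\|e_k\|$ throughout it. Let $\widehat M(\lambda)$ be the matrix of the pair $(B_k,C_k)$. The identity

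$$\widehat M(\lambda)-M(\lambda)=(B_k+\lambda I)^{-1}\big(E_k-(B_k-B)M(\lambda)\big)$$

and (2) give $e_{j+1}=\widehat M(\lambda_j)e_j+O(\|E_ke_j\|+\|e_k\|^2)$. The matrices $\widehat M(\lambda_j)$ are bounded, and their product over the cycle is zero. Therefore

$$\|e_{k+N}\|\le K\Big(\max_{k\le j<k+N}\|E_ke_j\|+\|e_k\|^2\Big).\tag{8}$$

We next use the bounded deterioration argument of Broyden, Dennis and Moré [6]. Since $y_j=Cp_j+O(\|e_j\|)$, formula (7) gives

$$E_{j+1}=\Pi_jE_j\Pi_j+O(\|e_j\|),\qquad
\|\Pi_jE_j\Pi_j\|_F^2\le\|E_j\|_F^2-\|E_jp_j\|^2,\tag{9}$$

where $\|\cdot\|_F$ is the Frobenius norm.

By (8), there is $\eta>0$ such that a cycle is well defined and halves the error whenever $\|E_k\|_F\le2\eta$ and $\|e_k\|\le\eta$. Take $\|E_0\|_F\le\eta$ and $e_0$ small. As long as the cycles halve the error, $\sum_j\|e_j\|\le K\|e_0\|$, and (9) gives $\|E_j\|_F\le\eta+K\|e_0\|\le2\eta$. By induction, every cycle halves the error.

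Suppose that the method does not stop. Summing

$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\|E_jp_j\|^2+K\|e_j\|$$

shows that $E_jp_j\to0$. By (9) and the symmetry of $E_j$, also $E_{j+1}-E_j\to0$.

It remains to pass from the steps to the errors. Fix $L\ge N_0$. For a cycle starting at $k$ and $k\le j<k+N$, write

$$e_j=e_{k+L}-\sum_{i=j}^{k+L-1}d_i.$$

As $k\to\infty$, each term of the sum satisfies

$$\|E_kd_i\|\le\big(\|E_k-E_i\|+\|E_ip_i\|\big)\|d_i\|=o(\|e_k\|).$$

Since every cycle halves the error, $\|E_ke_{k+L}\|\le K2^{-L/N_0}\|e_k\|$. Inserting these bounds in (8) gives

$$\limsup_i\|e_{k_{i+1}}\|/\|e_{k_i}\|\le K2^{-L/N_0}.$$

Let $L\to\infty$. The descent statement follows from Proposition 2. □

## 6 A Numerical Example

Take $z=0$ and

$$f(x)=\Big(x_1+6x_2,\ \ x_2,\ \ 1+\tfrac12(3x_1^2-x_2^2)\Big)^T.$$

The point $x^*=0$ is a nondegenerate local minimum with $\|r\|=1$ and

$$B=\begin{pmatrix}1&6\\6&37\end{pmatrix},\qquad C=\begin{pmatrix}-3&0\\0&1\end{pmatrix},\qquad H=\begin{pmatrix}4&6\\6&36\end{pmatrix}.$$

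The curvatures are $-55\pm\sqrt{3028}$, that is, about $-110.03$ and $0.027$. Gauss-Newton is strongly unstable, and the sufficient condition of [11] asks for a damping above about $2070$.

The critical values of Section 2.3 are $\lambda_d=\sqrt{109}-9\approx1.44$ and $\lambda_c=\sqrt{136}-9\approx2.66$. The best constant damping gives a linear convergence factor of about $0.106$. On the other hand,

$$M(3)=\frac1{31}\begin{pmatrix}0&-6\\0&4\end{pmatrix},\qquad M(2)=\frac1{27}\begin{pmatrix}-13&-6\\2&3\end{pmatrix}.$$

The image of $M(3)$ is spanned by $(-3,2)^T$. The matrix $M(2)$ sends this vector to $(1,0)^T$, which spans the kernel of $M(3)$. Hence

$$M(3)M(2)M(3)=0.$$

The cycle $(3,2,3)$ therefore satisfies (3) from every nearby point, although one curvature is positive. Both dampings exceed $\lambda_d$, so all its steps are descent steps.

## 7 Conclusions

A nonzero residual does not in itself limit the Levenberg-Marquardt algorithm to linear convergence. Near a nondegenerate minimum with injective Jacobian, a cycle of positive dampings that squares the error

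- always exists, with at most $2^n-1$ steps, if $\sigma_n<0$;
- exists for every coupled problem, with descent at every step, if $\sigma_1+\sigma_n<0$;
- exists on some open sets of problems and not on others if $\sigma_1<0<\sigma_1+\sigma_n$;
- never exists if $\sigma_1>0$.

Proposition 4 gives a necessary and sufficient condition in all cases. It remains open whether the bound $2^n-1$ can be replaced by a polynomial in $n$.

## A Coupled Pairs

**Almost every pair is coupled.** Suppose that $B$ has simple eigenvalues and that, in an orthonormal eigenbasis of $B$, no off-diagonal entry of $C$ is zero. The invariant subspaces of $B$ are then coordinate subspaces, and $C$ preserves none of them except $\{0\}$ and $\mathbb R^n$. The pairs excluded by these two conditions form a set of measure zero.

**Coupling with prescribed curvatures.** Let $B_0$ be a positive diagonal matrix. Let $\Theta$ be diagonal, with entries less than $1$ and not all equal. Then $(B_0,B_0\Theta)$ is a limit of coupled pairs for which $B^{-1}C$ has the same eigenvalues as $\Theta$.

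To see this, take $B$ diagonal, close to $B_0$, with distinct entries, and put

$$C=B^{1/2}Q\Theta Q^TB^{1/2},\qquad Q\in SO(n).$$

Each off-diagonal entry of $Q\Theta Q^T$ is an analytic function on the connected group $SO(n)$. It is not identically zero, because $\Theta$ is not a multiple of the identity. Hence there are matrices $Q$ arbitrarily close to $I$ for which none of these entries vanishes, and the preceding paragraph applies.
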